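# Aggregating Any Tally with Local Differential Privacy: The Price of Soundness Is a Factorization Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy, a few forged messages can move an aggregate much further than a few false votes could. How much further has been known only for particular statistics. This work answers the question for every linear tally and every norm, for non-interactive protocols with privacy budget $\epsilon\le1$.

Let $M$ be the score matrix of the tally, $U$ its minimax error without attack, and $\alpha$ the fraction of forged messages. Define
$$S=\min_{M'}\Big\{\|M-M'\|_{\max}+\frac{\alpha}{\epsilon}\gamma(M')\Big\},$$
where $\gamma$ is the $\gamma_2$ factorization norm modulo row offsets. We prove that the minimax error under attack is $\Omega(U+S)$ and $O\big(U+S+\ln^{1/4}(e/\alpha)\sqrt{US}\big)$. The constants do not depend on the dimension, the vote domain or the norm. The bounds match unless $U$ and $S$ are within a factor $\sqrt{\ln(e/\alpha)}$ of each other.

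The upper bound converts an arbitrary accurate protocol into a sound one with two bits per voter. We also find the exact leading constant for large electorates at high privacy. For directional averages of Euclidean data it is Grothendieck's constant.

**Keywords:** privacy, voting, manipulation, factorization norms, list decoding

## 1 Introduction

Many collective decisions are computed from an average of score vectors. Examples are Borda counts, approval totals, pairwise majority margins and survey histograms. Local differential privacy (LDP) allows such an average to be estimated without a trusted counter. Each voter sends a randomized *private view*, whose distribution barely depends on the vote.

Wang et al. [1] observed that this protection also helps attackers. The counter must magnify a weak signal, so it magnifies forged views too. They called this the *view disguise attack*, and designed mechanisms for positional rules that improve on Laplace noise in both *usefulness* (accuracy) and *soundness* (resistance to attack). They closed by calling for a resolution of the conflicts among usefulness, soundness and privacy.

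### 1.1 The Cost of a Disguised View

Consider Borda voting with $d$ candidates and $n$ voters. A false vote changes a candidate's average score by less than $d/n$. One forged view in the additive mechanism of [1] changes it by $\Theta(d^2/(\epsilon n))$. Two questions follow.

First, how much amplification is unavoidable for a given tally, when both the randomizers and the counter may be arbitrary? For Borda scores the answer turns out to be $\Theta(d^{3/2}/(\epsilon n))$ per forged view, in the range of attack sizes given in Section 7.1.

Second, do privacy noise and forgery compound? One protocol may be accurate when everyone is honest, while another resists forgery once the electorate is enormous. It is not clear that any protocol does well at the given electorate size under attack. In high dimension, the noise offers an attacker very many directions in which to hide.

### 1.2 Our Contributions

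I. We give an attack on every protocol for every linear tally, which forces error $\Omega(S)$ (Section 4). The quantity $S$ is the value of a semidefinite program.

II. We propose the *sign mechanism*, which attains error $O(S)$ for large electorates (Section 5). In the limit of high privacy, high confidence and small $\alpha$, its leading constant is optimal among all protocols.

III. We propose the *list mechanism*, which gives our main result (Theorem 6.5). For every tally and every electorate size,
$$c\,(U+S)\ \le\ \text{minimax error under attack}\ \le\ C\Big(U+S+\ln^{1/4}(e/\alpha)\sqrt{US}\Big).$$
It uses an accurate protocol as a black box. That protocol may be biased and may have a nonlinear counter.

IV. We identify the cost of forgery with the radius of the smallest ellipsoid that encloses the score vectors. We evaluate this radius for all positional rules and for pairwise margins (Section 7).

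## 2 Related Work

### 2.1 Soundness of Locally Private Aggregation

Cheu, Smith and Ullman [2] proved that manipulation is unavoidable for counting and frequency estimation. They gave nearly optimal protocols for several mean estimation problems. Acharya, Sun and Zhang [3] sharpened the frequency lower bound against a stronger attacker, using couplings of the messages. We use their attacker and their coupling principle.

Chhor and Sentenac [4] treated batches of categorical data. Zhao et al. [5] recently gave upper bounds for sparse vectors, and Cao, Jia and Gong [6] attacked deployed frequency protocols. These results concern particular tallies. We know of no earlier characterization for an arbitrary one.

### 2.2 Factorization Norms

Edmonds, Nikolov and Ullman [7] showed that the approximate $\gamma_2$ norm characterizes the attack-free sample complexity of linear queries in non-interactive LDP, up to polylogarithmic factors. Theirs is the closest earlier work, and our lower bound without attackers is a form of theirs. Their bounds differ by a logarithm of the number of queries, which for a general norm can be as large as the dimension. Our main theorem has no such loss.

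Ravi [8] relates optimal single-report channels to matrix norms, including that of the Grothendieck problem, in a setting without attackers.

### 2.3 Robust Statistics

Moduli of continuity are the classical measure of the cost of contamination [9]. For a fixed experiment, Chen, Gao and Ren [10] proved that the clean minimax risk and the modulus are both lower bounds. We optimize the modulus over all private channels and prove a nearly matching upper bound in every norm.

Producing a short list and then selecting from it is a known strategy in robust learning [11]. Our selection step is the minimum distance method of Yatracos [12]. Here, however, the selection data are also attacked, and the attacker sees them before influencing the list.

## 3 Preliminaries

Throughout, $0<\epsilon\le1$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $G,G',\dots$ denote independent standard Gaussian vectors. We use the Hoeffding, Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities in their standard forms [13].

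### 3.1 Linear Tallies

Let $\mathcal X$ be a finite set of votes, and fix $x_0\in\mathcal X$. For a function $f$ on $\mathcal X$ and a signed measure $p$, write $f(p)=\sum_xp_xf(x)$.

A *tally* is a matrix $M\in\mathbb R^{J\times\mathcal X}$, whose column $x$ lists the $J$ scores of vote $x$. For a profile $x_1,\dots,x_n$ with empirical distribution $p$, the average scores are $\theta=Mp$. Let $\rho$ be the largest difference between two entries in one row, and assume $\rho>0$.

We measure error in $\ell_\infty$, which covers every norm up to a factor $4$. Given score vectors $v(x)\in\mathbb R^d$ and a norm, take a $\frac12$-net $y_1,\dots,y_J$ of the dual unit sphere with $J\le5^d$, and put $M_{jx}=\langle y_j,v(x)\rangle$. The norm $\max_j|\langle y_j,\cdot\rangle|$ is within a factor $2$ of the given one. Projecting an estimate from $\mathbb R^J$ to the image of $\mathbb R^d$ loses at most another factor $2$.

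### 3.2 Aggregation Model

A protocol first draws a public string $s$. Voter $i$ then independently draws a view from a kernel $Q_i^s(\cdot\mid x_i)$ on a standard Borel space.

**Definition 3.1 ($\epsilon$-LDP).** The protocol is $\epsilon$-LDP if $Q_i^s(\cdot\mid x)\le e^\epsilon Q_i^s(\cdot\mid x')$ for all $s,i,x,x'$.

An attacker sees the profile, the public string and all honest views. It replaces at most $m$ views by arbitrary elements of their domains, and we write $\alpha=m/n$. The counter then computes an estimate $\tilde\theta$ from $s$, the received views and fresh coins.

### 3.3 Performance Metrics

Let $\mathrm{err}_\beta(n,\epsilon,m)$ be the infimum of all $\Delta$ for which some $\epsilon$-LDP protocol satisfies
$$\Pr[\|\tilde\theta-\theta\|_\infty\le\Delta]\ge1-\beta$$
for every profile and every attack. Unless stated otherwise, $\beta=1/20$ and we omit it. The **usefulness** benchmark is $U=\mathrm{err}(n,\epsilon,0)$.

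Let $\gamma(M)$ be the least $\lambda$ such that
$$M_{jx}=c_j+\langle u_j,b_x\rangle,\qquad\|u_j\|_2\le\lambda,\quad\|b_x\|_2\le1,$$
for some vectors $u_j,b_x$ and offsets $c_j$. Without the offsets, this is $\gamma_2(M)$. The **soundness** benchmark is
$$S=\Gamma(\alpha/\epsilon),\qquad\text{where}\quad\Gamma(t)=\min_{M'}\big\{\|M-M'\|_{\max}+t\gamma(M')\big\}.$$
The function $\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$. Hence it is subadditive, and $\Gamma(at)\le a\Gamma(t)$ for $a\ge1$.

### 3.4 Grothendieck's Inequality

We use the dual form of the inequality [14]. There is a least constant $K_G(d)$ such that, for all finite families $u_j,b_x$ in the unit ball of $\mathbb R^d$, some jointly distributed signs $\sigma_j,\tau_x\in\{\pm1\}$ satisfy
$$\langle u_j,b_x\rangle=K_G(d)\,\mathbb E[\sigma_j\tau_x].$$
Krivine [15] proved that $K_G=\sup_dK_G(d)<1.783$ and $K_G(2)=\sqrt2$.

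Let $\nu(M)$ be the least $\lambda\ge0$ such that $M_{jx}=c_j+\lambda\mathbb E[\sigma_j\tau_x]$ for some offsets and random signs. Then $\nu$ is a seminorm, and $\gamma\le\nu\le K_G\gamma$.

## 4 Coupling Attack

### 4.1 Design

The attack needs two vote distributions with different scores and similar views. The first lemma supplies them.

**Lemma 4.1.** Let $b$ map $\mathcal X$ into the unit ball of a Hilbert space $\mathcal H$, and let $t>0$. There are distributions $p,q$ and a row $j$ such that
$$\|b(p)-b(q)\|\le2t\qquad\text{and}\qquad(Mp-Mq)_j\ge\Gamma(t).$$

*Proof.* Let $k_j$ be the maximum of $(M\delta)_j$ over zero-sum $\delta$ with $\|\delta\|_1\le1$ and $\|b(\delta)\|\le t$. This is the norm of the functional $(\delta,b(\delta)/t)\mapsto(M\delta)_j$ on a subspace of $\ell_1(\mathcal X)\oplus_\infty\mathcal H$. Extending it by Hahn–Banach gives
$$M_{jx}=c_j+E_{jx}+\langle u_j,b(x)\rangle,\qquad\max_x|E_{jx}|+t\|u_j\|\le k_j.$$
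Hence $\Gamma(t)\le2\max_jk_j$.

Take a maximizing pair $j,\delta$. The positive and negative parts of $2\delta$ have equal mass, at most $1$. Adding the missing mass at $x_0$ to each gives $p$ and $q$. ∎

Now fix a protocol. Let $r(z,x)=r_i^s(z,x)$ be the density of $Q_i^s(\cdot\mid x)$ with respect to $Q_i^s(\cdot\mid x_0)$, so that $e^{-\epsilon}\le r\le e^\epsilon$. Write $\mathbb E_0$ for expectation over $s$, a uniform voter $i$, and $z\sim Q_i^s(\cdot\mid x_0)$.

Consider two elections, with votes drawn independently from $p$ in one and from $q$ in the other. Let them share $s$ and the counter's coins. Given $s$, couple each voter's two views maximally, independently across voters. The number $N_{\ne}$ of differing views satisfies
$$\mathbb EN_{\ne}=\frac n2\,\mathbb E_0|r(z,p)-r(z,q)|.\tag{1}$$
An attacker in either election can sample the other election's views from their conditional law, and substitute up to $m$ of them.

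### 4.2 Soundness Analyses

We need the classical counting bound [16]. Appendix A.1 proves it in our model.

**Lemma 4.2.** $U\ge c\rho/\sqrt n$.

**Theorem 4.3.** For every tally and all $0\le m\le n$,
$$\mathrm{err}(n,\epsilon,m)\ge c\,\Gamma\Big(\frac{\alpha+n^{-1/2}}{\epsilon}\Big).$$

*Proof.* Suppose a protocol has error $\Delta$. Apply Lemma 4.1 to $b(x)=(r(\cdot,x)-1)/(2\epsilon)$, in the $L_2$ space of $\mathbb E_0$. This gives $p,q,j$ with
$$\mathbb E_0\big(r(z,p)-r(z,q)\big)^2\le16\epsilon^2t^2.$$
We use two values of $t$.

- If $m\ge1$, take $t=\alpha/(8\epsilon)$. Then (1) gives $\mathbb EN_{\ne}\le m/4$. The attacker in the first election substitutes the second election's views whenever $N_{\ne}\le m$.
- Take $t=1/(20\epsilon\sqrt n)$ and no attack. Bounding relative entropy by $\chi^2$ divergence, and using $r\ge1/e$, the two transcripts have relative entropy at most $16en\epsilon^2t^2<0.11$. By Pinsker's inequality, their total variation distance is below $1/4$.

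In both cases, some coupling makes the counter's outputs agree with probability at least $3/4$. Each output has error above $\Delta$ with probability at most $1/20$. In each election, Chebyshev's inequality puts $\theta_j$ within $\rho/\sqrt n$ of its mean except with probability $1/4$.

These failure probabilities sum to $0.85<1$. Therefore $\Gamma(t)\le2\Delta+2\rho/\sqrt n\le C\Delta$, by Lemma 4.2. The scaling bound and subadditivity of $\Gamma$ combine the two cases. ∎

In the model of [1], all voters use one kernel $Q$ and there is no public string. There the attacker need not see any views. Take $t=\alpha/(16\epsilon)$, so that the total variation distance $\eta$ between $Qp$ and $Qq$ is at most $\alpha/8$. Corrupt each voter independently with probability $\eta/(1+\eta)$. Corrupted voters sample from $(Qq-Qp)_+/\eta$ in the first election and from $(Qp-Qq)_+/\eta$ in the second. The views then have the same law, and each attack exceeds its budget with probability at most $1/8$.

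## 5 Sign Mechanism

### 5.1 Design

Choose a matrix $M'$ approximating $M$. Write $M'_{jx}=c_j+\nu'\,\mathbb E[\sigma_j\tau_x]$ with $\nu'=\nu(M')$, and put $\kappa=\tanh(\epsilon/2)$.

> **Algorithm 1 (Sign mechanism).** On vote $x$:
> 1. Draw the sign vectors $(\sigma,\tau)$.
> 2. Draw $y\in\{\pm1\}$ with mean $\kappa\tau_x$.
> 3. Send the view $\tilde v$ with coordinates $\tilde v_j=c_j+(\nu'/\kappa)\,y\sigma_j$.
>
> The counter outputs the average $\hat\theta$ of the received views.

The mechanism is $\epsilon$-LDP because $(1+\kappa)/(1-\kappa)=e^\epsilon$. The view is unbiased for column $x$ of $M'$. Its domain allows only two values in each coordinate, at distance $2\nu'/\kappa$. If the signs are public, the voter sends just the bit $y$.

### 5.2 Usefulness Analyses

**Lemma 5.1.** Let $\xi\ge1$ and $t=(\alpha+\xi/\sqrt n)/\epsilon$, and let $M'$ attain $\Gamma(t)$. Call row $j$ *noisy* if the average of the honest views in coordinate $j$ differs from $(M'p)_j$ by more than $\nu'\xi/(\kappa\sqrt n)$.

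Each fixed row is noisy with probability at most $2e^{-\xi^2/2}$. On every row that is not noisy, under every attack, $|\hat\theta_j-\theta_j|\le C\Gamma(t)$. The same holds when the mechanism runs with budget $\epsilon/2$.

*Proof.* The first claim is Hoeffding's inequality. On a row that is not noisy, the error is at most
$$\|M-M'\|_{\max}+\frac{\nu'}{\kappa}\Big(\frac{\xi}{\sqrt n}+2\alpha\Big).$$
Now use $\nu'\le K_G\gamma(M')$ and $\kappa\ge c\epsilon$. ∎

Taking $\xi=\sqrt{2\ln(40J)}$ and a union bound gives the following.

**Theorem 5.2.** For every tally,
$$\mathrm{err}(n,\epsilon,m)\le C\,\Gamma\Big(\frac{\alpha+\sqrt{\ln(2J)/n}}{\epsilon}\Big).$$
With Theorem 4.3, the minimax error is $\Theta(S)$ whenever $n\ge\ln(2J)/\alpha^2$.

### 5.3 Soundness Analyses

For small attacks, the leading constant can also be determined.

**Theorem 5.3.** For every $M$ and $\epsilon$ there is $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$ and $0<\beta<1/3$, every limit point of $\mathrm{err}_\beta(n,\epsilon,\lfloor\alpha n\rfloor)$ as $n\to\infty$ lies between
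$$(1-\kappa)(1-3\beta)\,\frac{2\alpha\,\nu(M)}{\kappa}\qquad\text{and}\qquad\frac{2\alpha\,\nu(M)}{\kappa}.$$

*Proof.* The upper bound is Algorithm 1 with $M'=M$.

For the lower bound, write $\nu=\nu(M)>0$. By Hahn–Banach, some matrix $W$ satisfies $\langle W,M\rangle=\nu$ and $\langle W,M'\rangle\le\nu(M')$ for all $M'$. Thus each row $W_j$ sums to zero, and $\sum_j|f(W_j)|\le1$ for every $f:\mathcal X\to[-1,1]$.

Fix a protocol. For each $(s,i,z)$, let $\bar r$ be the midpoint of the range of $r(z,\cdot)$. By privacy, $r(z,x)=\bar r(1+\kappa f(x))$ for some $f:\mathcal X\to[-1,1]$ depending on $(s,i,z)$. Since $r(z,x_0)=1$, we have $\bar r\le1/(1-\kappa)$.

The positive numbers among $\langle M_j,W_j\rangle$ sum to at least $\nu$, while $\sum_j\mathbb E_0|f(W_j)|\le1$. So some row has
$$\langle M_j,W_j\rangle>0\qquad\text{and}\qquad\langle M_j,W_j\rangle\ge\nu\,\mathbb E_0|f(W_j)|.$$
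Put
$$\eta=\frac{4\alpha(1-\kappa)(1-3\beta)}{\kappa},\qquad\delta=\frac{\eta\nu\,W_j}{\langle M_j,W_j\rangle}.$$
The matrix $W$ does not depend on the protocol. We can therefore choose $\alpha_0$ so that $\|\delta\|_1\le2$ for every possible $j$. Then $\delta=p-q$ for two distributions, with $(M\delta)_j=\eta\nu$ and $\mathbb E_0|f(\delta)|\le\eta$.

Equation (1) gives $\mathbb EN_{\ne}\le2\alpha n(1-3\beta)$. Hence $N_{\ne}\le2\lfloor\alpha n\rfloor$ with probability at least $3\beta-o(1)$. On this event, one attacker changes the first half of the differing views and the other changes the second half. The two counters then receive identical inputs.

The two estimates fail with total probability at most $2\beta$. The sampling deviations in row $j$ exceed $n^{-1/4}$ with probability $o(1)$. So for large $n$, uniformly over protocols, the error $\Delta$ satisfies $2\Delta\ge\eta\nu-2n^{-1/4}$. ∎

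Call a tally *directional* in $\mathbb R^d$ if $M_{jx}=\langle u_j,b_x\rangle$ for vectors in the Euclidean unit ball.

**Corollary 5.4.** The supremum of $\nu(M)$ over directional tallies in $\mathbb R^d$ is $K_G(d)$.

*Proof.* The upper bound follows from the definition. Conversely, if $M$ is directional, so is $[M,-M]$. Take a representation of $[M,-M]$ with constant $\lambda$, and subtract its two halves. The offsets cancel, leaving
$$M_{jx}=\lambda\,\mathbb E\big[\sigma_j(\tau_x^+-\tau_x^-)/2\big].$$
Randomly round $(\tau_x^+-\tau_x^-)/2$ to a sign with the same mean. This represents $M$ without offsets and with the same constant. ∎

Voters who merely lie can shift a directional average by $2\alpha$. For the worst directional tally, forging views is therefore stronger by the factor $(1+o(1))K_G(d)/\kappa$ against an optimal protocol. Here $n\to\infty$ first, then $\alpha\to0$, and the $o(1)$ is as $\epsilon,\beta\to0$. In the plane, the constant is $\sqrt2$.

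## 6 List Mechanism

The term $\ln(2J)$ in Theorem 5.2 can be as large as the dimension, even when a better protocol has small attack-free error. We now replace that term by $U$. In this section $1\le m\le n$ and $\Lambda=\ln(e/\alpha)$.

### 6.1 Design

Each voter sends two bits. The first bits simulate an accurate protocol in a way that leaves a short list of candidate answers after any attack. The second bits select from the list.

The simulation starts from a Gaussian form of an arbitrary protocol (see Appendix A.2 for the proof).

**Lemma 6.1.** Suppose an $\epsilon$-LDP protocol has attack-free error $\Delta$, and let $D=12n+1$. There is a random string $\omega$ that determines a map $b$ from $\mathcal X$ to the unit sphere of $\mathbb R^D$, and randomized decoders $F_a:\mathbb R^D\to\mathbb R^J$ for $0<a\le1$, with the following property. For each distribution $p$ and each $a$, with probability at least $0.99$ over $\omega$,
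$$\Pr\Big[\big\|F_a\big(a\epsilon\sqrt n\,b(p)+G\big)-Mp\big\|_\infty\le C\Delta/a\Big]\ge\frac1{48}.$$

Apply the lemma with $\Delta=2U$. Fix a parameter $R\ge1$, and put
$$\kappa'=\tanh(\epsilon/4),\qquad a=\frac{\kappa'\sqrt{2/\pi}}{\epsilon\sqrt{4R^2+1}},\qquad F(y)=F_a\Big(\frac{y}{\sqrt{4+R^{-2}}}\Big),\qquad K=1+\frac mR\sqrt{\frac\Lambda n}.$$
Note that $c/R\le a\le1$. Let $j(\theta',\theta'')$ be the first row attaining $\|\theta'-\theta''\|_\infty$. The universal constants $C_1,C_2$ below are chosen in the proof of Theorem 6.4.

> **Algorithm 2 (List mechanism).** The public string contains $\omega$, independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^D$, and independent signs for each voter's use of Algorithm 1.
>
> *Voter $i$:*
> 1. Send $y_i\in\{\pm1\}$ with mean $\kappa'\operatorname{sign}\langle g_i,b(x_i)\rangle$.
> 2. Independently send the bit of Algorithm 1 with budget $\epsilon/2$, tuned as in Lemma 5.1 with $\xi=C_2K$.
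>
> *Counter:*
> 1. From the received first bits $y_i'$, compute $Z'=n^{-1/2}\sum_iy_i'g_i$.
> 2. Draw $N=\lceil e^{C_1K^2}\rceil$ candidates $\theta^{(k)}=F(Z'/R+2G_k)$, with independent coins.
> 3. Let $\mathcal J=\{j(\theta^{(k)},\theta^{(l)}):k\ne l\}$.
> 4. Compute $\hat\theta$ from the second bits. Output a candidate minimizing $\max_{j\in\mathcal J}|\theta_j^{(k)}-\hat\theta_j|$.

For every public string, each bit is $\epsilon/2$-LDP. Hence the mechanism is $\epsilon$-LDP.

### 6.2 Usefulness Analyses

Fix $\omega$ and a profile with empirical distribution $p$. The vectors $X_i=y_ig_i$ are independent. Relative to the standard Gaussian, $X_i$ has density $1+\varphi_i$, where $\varphi_i(g)=\kappa'\operatorname{sign}\langle g,b(x_i)\rangle$. Put
$$Z=n^{-1/2}\sum_iX_i,\qquad\mu=\mathbb EZ=\kappa'\sqrt{2n/\pi}\;b(p).$$
Let $Z_A$ be the same sum with the terms in $A$ negated. Every attack produces $Z'=Z_A$ for some $|A|\le m$.

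The next lemma shows that $Z$ behaves like $\mu+G$, with no dependence on the dimension. It also bounds the effect of all attacks at once.

**Lemma 6.2.** Let $h:\mathbb R^D\to\mathbb R$ be smooth, with $\|\nabla h\|_2\le1$ and $\|\nabla^2h\|_F\le1$ everywhere. With probability at least $0.995$,
$$\max_{|A|\le m}\big|h(Z_A)-\mathbb Eh(\mu+G)\big|\le C\big(1+m\sqrt{\Lambda/n}\big).$$

*Proof.* **Part 1: the mean.** Let $\mu_i=\mathbb EX_i$, so $\|\mu_i\|_2\le1$. Following Lindeberg's method, replace the $X_i$ one at a time by $G_i+\mu_i$. With the other summands fixed, the function of the current summand is $k(g)=h(V+g/\sqrt n)$, and $\|\nabla^2k\|_F\le1/n$.

Put $u=\mathbb E\nabla k(G)$, and write $k(g)=\mathbb Ek(G)+\langle u,g\rangle+k_2(g)$. Two applications of the Gaussian Poincaré inequality give
$$\mathbb Ek_2(G)^2\le\mathbb E\|\nabla k(G)-u\|_2^2\le n^{-2}.$$
Since $\mathbb E\varphi_i(G)=0$ and $|\varphi_i|\le1$, it follows that
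$$|\mathbb Ek(X_i)-\mathbb Ek(G)-\langle u,\mu_i\rangle|=|\mathbb E[k_2(G)\varphi_i(G)]|\le1/n.$$
Taylor's theorem gives $|\mathbb Ek(G+\mu_i)-\mathbb Ek(G)-\langle u,\mu_i\rangle|\le1/(2n)$. Summing over $i$ yields $|\mathbb Eh(Z)-\mathbb Eh(\mu+G)|\le3/2$.

**Part 2: the variance.** The relative density of $X_i$ is at most $2$, so $\operatorname{Var}k(X_i)\le2\operatorname{Var}k(G)\le2/n$. By Efron–Stein, $\operatorname{Var}h(Z)\le2$. Thus $|h(Z)-\mathbb Eh(Z)|\le30$ except with probability $0.003$.

**Part 3: the attack.** Fix $A$ and the vectors outside $A$. Write $Z=V+W$ and $Z_A=V-W$. If the vectors in $A$ were standard Gaussian, then $W$ would have the law of $\sqrt{|A|/n}\,G$. The difference $h(V-W)-h(V+W)$ would be odd and $2\sqrt{m/n}$-Lipschitz in $G$.

The true joint density of these vectors is at most $2^m$ times the Gaussian one. Gaussian concentration therefore gives
$$\Pr[|h(Z_A)-h(Z)|>t]\le2^{m+1}e^{-t^2n/(8m)}.$$
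There are at most $e^{m\Lambda}$ sets $A$. For $t=10m\sqrt{\Lambda/n}$, the union bound is below $0.001$. ∎

### 6.3 Soundness Analyses

We now pass from smooth functions to arbitrary events. After the counter adds noise, an attack cannot make a likely event too rare, or a very rare event likely.

**Lemma 6.3.** Fix a measurable $f:\mathbb R^D\to[0,1]$, and put
$$P(y)=\mathbb Ef(y+\sqrt2G),\qquad P^*=\mathbb EP\big((\mu+G')/R\big).$$
With probability at least $0.995$, every $|A|\le m$ satisfies
$$e^{-CK^2}(P^*)^{64}\le P(Z_A/R)\le e^{CK^2}(P^*)^{1/64}.$$

*Proof.* The cases $f=0$ and $f=1$ almost everywhere are trivial. Otherwise $\phi(y)=\mathbb Ef(y+G)$ is smooth and takes values in $(0,1)$. Put $H=\sqrt{2\ln(1/\phi)}$.

The function $H$ is $1$-Lipschitz, a standard property of Gaussian smoothing (compare [17]). Indeed, $\nabla\ln\phi(y)$ is the mean of $G$ under the law with relative density $f(y+G)/\phi(y)\le1/\phi(y)$. For every vector $u$, Jensen's inequality gives
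$$\langle u,\nabla\ln\phi\rangle\le\tfrac12\|u\|_2^2+\ln(1/\phi).$$
Taking $u=\nabla\ln\phi$ shows that $\|\nabla\ln\phi\|_2\le H$, which is the claim.

Let $h(y)=\mathbb EH(y+G)$. Then $\|\nabla h\|_2\le1$ and $\partial_k\partial_lh(y)=\mathbb E[\partial_kH(y+G)G_l]$. Bessel's inequality in $l$, summed over $k$, gives $\|\nabla^2h\|_F\le1$.

Put $h^*=\mathbb Eh((\mu+G)/R)$. Applying Lemma 6.2 to $y\mapsto Rh(y/R)$ gives, with probability at least $0.995$,
$$|h(Z_A/R)-h^*|\le CK\qquad\text{for all }|A|\le m.\tag{2}$$

If $Y=H(y+\zeta G)$ with $\zeta^2\le2$, and $\bar Y=\mathbb EY$, then
$$\tfrac12e^{-2\bar Y^2}\le\mathbb Ee^{-Y^2/2}\le2e^{-\bar Y^2/16}.\tag{3}$$
The left inequality follows from $\Pr[Y\le2\bar Y]\ge1/2$. The right one follows from the concentration bound $\Pr[Y\le\bar Y/2]\le e^{-\bar Y^2/16}$.

Inequality (3) applies to $P(y)$ with $\bar Y=h(y)$, and to $P^*$ with $\bar Y=h^*$. By (2), each of $h(Z_A/R)^2$ and $(h^*)^2$ is at most twice the other plus $CK^2$. Hence
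$$\tfrac12e^{-4(h^*)^2-CK^2}\le P(Z_A/R)\le2e^{-(h^*)^2/32+CK^2}.$$
Finally, (3) gives $e^{-4(h^*)^2}\ge(P^*/2)^{64}$ and $e^{-(h^*)^2/32}\le(2P^*)^{1/64}$. The constant factors are absorbed because $K\ge1$. ∎

**Theorem 6.4.** For every profile and every attack, with probability at least $0.95$, Algorithm 2 has error at most
$$C\Big(RU+\Gamma\Big(\frac{\alpha+K/\sqrt n}{\epsilon}\Big)\Big).$$

*Proof.* **Part 1: the list contains a good candidate.** Except with probability $0.01$, the string $\omega$ satisfies Lemma 6.1 for $p$ and $a$. Let $\Delta_1\le CRU$ be the error in that lemma, and define
$$f(y)=\Pr\big[\|F(y+\sqrt2G)-\theta\|_\infty\le\Delta_1\big].$$
Then $P(Z'/R)$ is the probability that one candidate is within $\Delta_1$ of $\theta$.

In the experiment defining $P^*$, the input to $F_a$ has the law of
$$\mu/\sqrt{4R^2+1}+G=a\epsilon\sqrt n\,b(p)+G.$$
So $P^*\ge1/48$. By Lemma 6.3, except with probability $0.005$, we have $P(Z'/R)\ge e^{-CK^2}$. For large enough $C_1$, the list then contains a candidate $\theta^*$ within $\Delta_1$ of $\theta$, except with probability $0.005$.

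**Part 2: no row in $\mathcal J$ is noisy.** A direct union bound is not valid here, because the attacker knows the noisy rows and can steer the list towards them.

Condition on $\omega$, the public signs and the honest second bits. This fixes the noisy rows and leaves the law of the $X_i$ unchanged. Now define
$$f(y)=\Pr\Big[j\big(F(y+\sqrt2G),F(y-\sqrt2G)\big)\text{ is noisy}\Big],$$
where the two calls to $F$ use independent coins. The vectors $\sqrt2G'\pm\sqrt2G$ are independent, each with covariance $4I$. Thus $P(Z'/R)$ is the probability that a given pair of candidates contributes a noisy row.

In the experiment defining $P^*$, the selected row is independent of the public signs and the second bits. Lemma 5.1 therefore gives $\mathbb EP^*\le2e^{-C_2^2K^2/2}$. By Markov's inequality, $P^*\le400e^{-C_2^2K^2/2}$ except with probability $0.005$.

By Lemma 6.3, outside a further event of probability $0.005$, the chance that $\mathcal J$ contains a noisy row is at most
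$$N^2e^{CK^2}\big(400e^{-C_2^2K^2/2}\big)^{1/64}.$$
This is below $0.005$ when $C_2$ is large enough relative to $C_1$.

**Part 3: selection.** The failure probabilities total $0.035$. Outside these events, $\hat\theta$ has error at most
$$\Delta_2=C\,\Gamma\big((\alpha+C_2K/\sqrt n)/\epsilon\big)$$
on $\mathcal J$. So $\theta^*$ is within $\Delta_1+\Delta_2$ of $\hat\theta$ on $\mathcal J$, and by minimality so is the output $\tilde\theta$.

If $\tilde\theta\ne\theta^*$, their distance is attained on $\mathcal J$. Hence $\|\tilde\theta-\theta^*\|_\infty\le2(\Delta_1+\Delta_2)$, and $\|\tilde\theta-\theta\|_\infty\le3\Delta_1+2\Delta_2$. ∎

**Theorem 6.5 (Main theorem).** For every tally, every $0<\epsilon\le1$ and all $1\le m\le n$,
$$c\,(U+S)\ \le\ \mathrm{err}(n,\epsilon,m)\ \le\ C\Big(U+S+\Lambda^{1/4}\sqrt{US}\Big).$$
In particular, the minimax error is $\Theta(U+S)$ unless $\Lambda^{-1/2}<U/S<\Lambda^{1/2}$. It is always within a factor $O(\Lambda^{1/4})$ of $U+S$.

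*Proof.* The lower bound follows from Theorem 4.3 and from $\mathrm{err}(n,\epsilon,m)\ge U$.

For the upper bound, note that $K/\sqrt n=n^{-1/2}+\alpha\sqrt\Lambda/R$. Theorem 4.3 with $m=0$ gives $\Gamma(1/(\epsilon\sqrt n))\le CU$. So Theorem 6.4 bounds the error by
$$C\big(RU+(1+\sqrt\Lambda/R)S\big).$$
Take $R=\max\{1,\Lambda^{1/4}\sqrt{S/U}\}$. ∎

## 7 Discussion

### 7.1 Soundness vs. Indistinguishability

Let the score vectors $v(x)$ lie in $\mathbb R^d$, with an arbitrary error norm. Define their *ellipsoid radius*
$$\mathcal E=\min\Big\{\max_{\|u\|_2\le1}\|Tu\|\ :\ v(\mathcal X)\subseteq v_0+TB_2^d\text{ for some }v_0\Big\},$$
where $T$ is linear and $B_2^d$ is the Euclidean unit ball.

**Theorem 7.1.** The minimax error in this norm is at most $C\mathcal E(\alpha+\sqrt{d/n})/\epsilon$. For $\sqrt{d/n}\le\alpha\le\epsilon/\sqrt{d+1}$, it is $\Theta(\alpha\mathcal E/\epsilon)$.

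**Theorem 7.2.** For a positional rule with score vector $\mathbf w$ of mean $\bar w$, and any permutation-invariant norm,
$$\mathcal E=\|\mathbf w-\bar w\mathbf 1\|_2\cdot\max_{0\ne u\perp\mathbf 1}\frac{\|u\|}{\|u\|_2}.$$
For the $\pm1$ pairwise comparisons of a ranking of $d$ candidates, in $\ell_\infty$, we have $\frac13\binom d2\le\mathcal E^2\le\binom d2$.

Both theorems are proved in Appendix A.3. Table 1 lists some cases.

**Table 1.** Order of $\mathcal E$ for $d$ candidates.

| Rule | $\ell_1$ error | $\ell_2$ or $\ell_\infty$ error |
|---|---|---|
| Plurality, anti-plurality, Nauru | $\sqrt d$ | $1$ |
| $k$-approval, $k\le d/2$ | $\sqrt{dk}$ | $\sqrt k$ |
| Borda | $d^2$ | $d^{3/2}$ |

For Borda, the additive mechanism of [1] can be shifted by $\Theta(\alpha d^2/\epsilon)$ in each of these norms. This is optimal in $\ell_1$, but a factor $\sqrt d$ too large in $\ell_2$ and $\ell_\infty$.

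If the convex hull of the score vectors is the unit ball of the error norm, then $\mathcal E$ is the Banach–Mazur distance from that norm to Euclidean space. Thus, beyond the factor $1/\epsilon$, privacy amplifies forgery exactly to the extent that the geometry is non-Euclidean.

Theorem 7.1 also removes the logarithmic factors from the attack terms for Euclidean means in [2] and for sparse vectors in [5]. Our counter for those norms, however, uses exponentially many rows.

### 7.2 Usefulness vs. Soundness

Wang et al. [1] suggested that useful mechanisms usually have good soundness too. Theorem 6.5 shows that any useful protocol can be made sound, and that the two costs add, up to the stated cross term.

The defence also costs only a constant factor when nobody attacks. Run Algorithm 2 twice with half the budget each, which changes only constants in its analysis. Tune the first copy for $m=R=1$, so that its error is $O(U)$. Tune the second for $m$, and let $\Delta$ be the larger of the two guarantees.

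Output the first estimate if the two are within $2\Delta$, and otherwise output the second. With probability at least $0.9$, the error is $O(U)$ without attack and at most $3\Delta$ under attack.

### 7.3 Limitations

We do not know whether the cross term in Theorem 6.5 is necessary. The theorem also takes $U$ as given. Our other results determine $U$ only within a factor $O(\sqrt{\ln(2J)})$.

The list mechanism needs public randomness and makes $e^{O(K^2)}$ calls to the original counter, so it is not efficient in general.

All results concern non-interactive protocols with $\epsilon\le1$. When there is a public string, the lower bound needs the attacker to choose voters after seeing it. Smaller errors are possible if the corrupted set must be fixed first [2, Theorem 5.2].

## 8 Conclusion

For every linear tally, the cost of forged views under local privacy is governed by one semidefinite program. The minimax error is this cost plus the attack-free error, within a factor $O(\ln^{1/4}(e/\alpha))$ always, and within a constant factor away from the range where the two terms cross. Closing the gap in that range, and finding an efficient counter for general norms, remain open.

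## Appendices

### A.1 Proof of Lemma 4.2

Choose two votes whose scores differ by $\rho$ in some row. Give each voter one of them, uniformly and independently. Conditioned on the public string and the honest views, the votes remain independent. By privacy, each has posterior probabilities in $[1/4,3/4]$.

The posterior law of the number of voters holding the first vote therefore has all atoms at most $\min\{3/4,C/\sqrt n\}$. The second bound follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-\frac{3n}8\sin^2(t/2))$.

A protocol with error $\Delta$ supplies an interval of length $\ell=2\Delta n/\rho$ that contains this number with probability at least $0.95$. Hence $\ell\ge1$, the interval contains at most $2\ell$ integers, and $0.95\le2\ell C/\sqrt n$. ∎

### A.2 Proof of Lemma 6.1

**Part 1: independent votes.** We first show that, on votes drawn independently from any distribution $p$, the protocol's output is within $C\Delta$ of $Mp$ with probability at least $0.55$.

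Since $r\ge1/e>1/3$, each voter can generate a view by ignoring the vote with probability $1/3$, and then sampling from $Q_i^s(\cdot\mid x_0)$. This is the blanket decomposition of [18]. Let $I$ be the set of voters who ignore their votes.

Let $x,x'$ be independent profiles drawn from $p^n$, and let $x^I$ equal $x'$ on $I$ and $x$ elsewhere. The same views form an honest execution for both $x$ and $x^I$. Therefore
$$\|\theta(x)-\theta(x^I)\|_\infty\le2\Delta$$
with probability at least $0.9$.

Colour the voters uniformly with three colours. Each colour class has the law of $I$, and the three differences sum to $\theta(x)-\theta(x')$. So $\|\theta(x)-\theta(x')\|_\infty\le6\Delta$ with probability at least $0.7$.

In any fixed row, $\theta(x')$ is within $\rho/\sqrt n$ of $Mp$ with probability at least $3/4$. Apply this to the row where $\theta(x)$ is furthest from $Mp$. It gives
$$\Pr\big[\|\theta(x)-Mp\|_\infty>6\Delta+\rho/\sqrt n\big]\le\frac{0.3}{3/4}=0.4.$$
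Adding the protocol's own failure probability and using Lemma 4.2 proves the claim.

**Part 2: exact simulation from Gaussian observations.** As in [19, 20], we choose among views sampled in advance. Draw $s$. For each $i$, independently draw two views $z_i,z_i'\sim Q_i^s(\cdot\mid x_0)$ and a scale $\zeta_i>0$ with $\zeta_i^2/2\sim\mathrm{Gamma}(2,1)$. Put
$$f_i(x)=r_i^s(z_i,x)-r_i^s(z_i',x),\qquad b_i(x)=\frac{f_i(x)}{33\,\epsilon\sqrt n\,\zeta_i}.$$
Then $|f_i|\le3\epsilon$ and $\mathbb E\zeta_i^{-2}=1/2$. Multiplying coordinate $i$ of $a\epsilon\sqrt n\,b(p)+G$ by $\zeta_i$ gives
$$Y_i=af_i(p)/33+\zeta_iG_i.$$
The noise $\zeta_iG_i$ has characteristic function $(1+t^2)^{-2}$.

Fix a smooth, compactly supported function $\chi$ with $\chi(y)=y$ on $[-1,1]$, and put $\psi=\chi-2\chi''+\chi''''$. Taking Fourier transforms gives the classical deconvolution identity
$$\mathbb E\psi(y+\zeta_iG_i)=\chi(y).$$
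In particular, $B=\max|\psi|$ is a universal constant with $B\ge1$.

The decoder selects $z_i$ with probability $(1+\psi(Y_i)/B)/2$, and otherwise selects $z_i'$. Averaged over $\zeta_i$ and $G_i$, this probability is $(1+\lambda f_i(p))/2$, where $\lambda=a/(33B)$. Averaging also over the unselected view, the selected view has density
$$1+\lambda\big(r_i^s(z,p)-1\big)=r_i^s(z,p'),\qquad p'=\lambda p+(1-\lambda)\delta_{x_0},$$
with respect to $Q_i^s(\cdot\mid x_0)$.

Given $s$, the selected views are independent. They are thus distributed exactly as the protocol's views on independent votes from $p'$.

The decoder runs the original counter on these views, obtains $\theta'$, and returns $(\theta'-(1-\lambda)M\delta_{x_0})/\lambda$. By Part 1, this is within $C\Delta/a$ of $Mp$ with probability at least $0.55$.

**Part 3: normalization.** Call $(s,(z_i,z_i',\zeta_i)_i)$ a *block*. Call it *regular* if $\sum_i\zeta_i^{-2}\le10n$, which has probability at least $0.95$. So with probability at least $1/2$, the block is regular and the decoder succeeds. It follows that, with probability at least $1/3$, the block is regular and has conditional success probability at least $1/4$.

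Let $\omega$ consist of twelve independent blocks. Concatenate their maps, replacing the maps of irregular blocks by zero. The squared norm is at most $12\cdot90/33^2<1$, so one extra coordinate makes every $b(x)$ a unit vector.

The decoder $F_a$ uses a uniformly random block. Except with probability $(2/3)^{12}<0.01$ over $\omega$, some regular block has conditional success probability at least $1/4$. Then $F_a$ succeeds with probability at least $1/48$. ∎

### A.3 Proofs of Theorems 7.1 and 7.2

*Proof of Theorem 7.1.* By Section 3.1, we may assume that the norm is $\max_j|\langle y_j,\cdot\rangle|$ with $J\le5^d$, and that $M_{jx}=\langle y_j,v(x)\rangle$.

We first show that $\gamma(M)=\mathcal E$. An enclosing ellipsoid gives $v(x)=v_0+Tb_x$ with $\|b_x\|_2\le1$, and hence a factorization with $u_j=T^\top y_j$.

Conversely, an optimal factorization gives $\|v(\delta)\|\le\gamma(M)\|b(\delta)\|_2$ for all zero-sum $\delta$. So $b(\delta)\mapsto v(\delta)$ is a well-defined linear map of norm at most $\gamma(M)$. Extend it by orthogonal projection to a map $T$. Then $v(x)-Tb_x$ does not depend on $x$, which gives an enclosing ellipsoid.

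Next we show that $\Gamma(t)=t\gamma(M)$ for $t\le1/\sqrt{d+1}$. We use the formula [21]
$$\gamma_2(A)=\max_{\|u\|_2=\|u'\|_2=1}\big\|\operatorname{diag}(u)\,A\operatorname{diag}(u')\big\|_{\mathrm{tr}}.$$
Write $M=M'+E$, and let $A$ be $M$ minus the optimal row offsets for $M'$. Then $A$ has rank at most $d+1$. So the maximal trace norm above is an inner product with a partial isometry of Frobenius norm at most $\sqrt{d+1}$.

Splitting this inner product between the two summands of $A$ gives
$$\gamma(M)\le\gamma_2(A)\le\gamma(M')+\sqrt{d+1}\,\|E\|_{\max}.$$
Thus $\Gamma(t)\ge t\gamma(M)$ in the stated range, while $\Gamma(t)\le t\gamma(M)$ always holds. Theorems 4.3 and 5.2 complete the proof. ∎

*Proof of Theorem 7.2.* Suppose $v(x)=v_0+Tb_x$ with $\|b_x\|_2\le1$. For a uniformly random ranking, let $\Sigma$ and $\Sigma_b$ be the covariances of $v(x)$ and $b_x$. Since $\operatorname{tr}\Sigma_b\le1$,
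$$\operatorname{tr}\Sigma^{1/2}=\|T\Sigma_b^{1/2}\|_{\mathrm{tr}}\le\|T\|_F.\tag{4}$$

For a positional rule, put $\ell=\|\mathbf w-\bar w\mathbf 1\|_2$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. The choice $T=\ell\Pi$ gives the upper bound.

For the lower bound, $\Sigma=\ell^2\Pi/(d-1)$. Applying (4) to $\Pi T$ gives $\|\Pi T\|_F^2\ge(d-1)\ell^2$. Let $y$ be a dual unit vector and $y_\pi$ a uniform permutation of it. Then
$$\mathbb E\|T^\top y_\pi\|_2^2\ge\frac{\|\Pi y\|_2^2}{d-1}\|\Pi T\|_F^2\ge\ell^2\|\Pi y\|_2^2.$$
The left side is at most the squared radius of the ellipsoid. By duality, $\max_y\|\Pi y\|_2=\max_{0\ne u\perp\mathbf 1}\|u\|/\|u\|_2$, which proves the formula.

For pairwise comparisons, the Euclidean ball of radius $\binom d2^{1/2}$ gives the upper bound. Comparisons sharing one candidate have correlation $\pm1/3$, and disjoint comparisons are uncorrelated. Hence $\Sigma=(I+VV^\top)/3\succeq I/3$, where $V$ is the oriented incidence matrix of the complete graph. By (4), $\|T\|_F\ge\binom d2/\sqrt3$. So some row of $T$ has squared norm at least $\binom d2/3$. ∎
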